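# Approximation Guarantees for Integrated Clustering and Machine Setup on an Evenly Spaced Feederbank

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Integrated Clustering and Machine Setup (ICMS) model partitions $K$ circuit board jobs, built from $N$ component types, into clusters that share a machine setup. Magazine, Polak and Sharma proposed a heuristic for it: a maximum savings construction followed by multi-exchange search. We ask how far from optimal this heuristic can be when the feeder sleeves are evenly spaced, and whether a polynomial algorithm can do substantially better. If the construction stops when no join is profitable, the heuristic's worst-case ratio is $O(K^{1/3})$ and $\Omega(K^{1/3}/\log K)$. For every fixed $\varepsilon>0$, we give a randomized polynomial algorithm with ratio $O(K^{3-2\sqrt2+\varepsilon}\log N)$, where $3-2\sqrt2<0.1716$. Under a planted dense subhypergraph conjecture, no exponent below $1/7$ is attainable. With arbitrary sleeve distances, even a ratio of $K^{1-\varepsilon}$ is NP-hard to attain.

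**Keywords:** Printed circuit board assembly, product clustering, neighborhood search, worst-case analysis, approximation algorithms.

## 1. Introduction

A manufacturer of printed circuit boards (PCBs) must decide how often to reload the feederbank of a pick-and-place machine. Every reload takes time, but jobs that share a loading compete for the sleeves nearest the insertion head. The ICMS model balances these two costs. This paper studies how well it can be solved in polynomial time.

Cohn, Magazine and Polak introduced ICMS and solved it by branch-and-price.[1] Magazine, Polak and Sharma proved it NP-hard and developed a multi-exchange heuristic, which found the optimum in each of their test problems for which the optimum was known.[2] Crama and van de Klundert analyzed the worst case of heuristics for related tool management problems, where the constraint is magazine capacity.[3] We know of no earlier approximation guarantee specific to ICMS.

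Our methods draw on two other fields. In information theory, Arikan bounded a sorted sum of the kind used in ICMS by a sum of square roots.[4] Kartowsky and Tal analyzed greedy merging of channel outputs by bounding the cheapest merge at each step, a scheme we follow in Section 4.1.[5]

In graph algorithms, Bhaskara, Charikar, Chlamtáč, Feige and Vijayaraghavan introduced the log-density method, which alternately expands and filters a list of candidates.[6] Chlamtáč, Dinitz and Krauthgamer used it for the Smallest $m$-Edge Subgraph problem, where the exponent $3-2\sqrt2$ also appears.[7] Chlamtáč, Dinitz and Makarychev obtained exponent $1/4$ for Minimum $k$-Union and formulated the hypergraph Dense versus Random conjecture.[8] Theirs is the closest earlier algorithm. Ours adds a labeling procedure for the ICMS cost and performs every expansion inside one fixed graph of labels.

For evenly spaced sleeves, we show that the worst-case ratio of the multi-exchange heuristic is $K^{1/3}$ up to a logarithmic factor. Our main result is a randomized algorithm with ratio $O(K^{3-2\sqrt2+\varepsilon}\log N)$. We do not determine the best possible exponent: our conditional lower bound is $1/7$.

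Section 2 states the model and two consequences of even spacing. Section 3 gives the hardness results, Section 4 analyzes the heuristic, and Section 5 presents the algorithm. These last three sections can be read independently, and their notation is local.

## 2. PCB Assembly with Evenly Spaced Sleeves

### 2.1 Definitions and Assumptions

There is a set $\mathbf K$ of $K$ jobs, and there are $N\ge2$ component types and $N$ sleeves. Over its whole batch, job $k$ requires $r_i^k\ge0$ components of type $i$, not all zero. A *setup* assigns types to sleeves one-to-one and takes time $\sigma>0$. A pick from sleeve $j$ takes time $d_j$, where $d_1\le\dots\le d_N$.

For a cluster $S$, put $r_i(S)=\sum_{k\in S}r_i^k$, and let $r_{(1)}(S)\ge r_{(2)}(S)\ge\cdots$ be these totals in decreasing order. The optimal "pipe organ" setup has processing time
$$f(S)=\sum_j d_j\,r_{(j)}(S).$$
ICMS seeks a partition of $\mathbf K$ that minimizes the sum of $\sigma+f(S)$ over its clusters. We write OPT for the minimum. The function $f$ is monotone and superadditive.[2]

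Except in Section 3.1, the sleeves lie at distances $1,2,\dots$ on both sides of the home position, so that
$$d_j=\lceil j/2\rceil .$$

### 2.2 Limits on the Processing-Setup Tradeoff

For disjoint clusters, define the *join cost* $\Delta(S,T)=f(S\cup T)-f(S)-f(T)$. Even spacing limits its size.

**Proposition 1.** For disjoint clusters, $\sqrt{f(S\cup T)}\le\sqrt{f(S)}+\sqrt{f(T)}$. Equivalently, $\Delta(S,T)\le2\sqrt{f(S)f(T)}$.

*Proof.* Let $\delta_S(i)$ and $\delta_T(i)$ be the distances of type $i$ in the two optimal setups. For $0<\theta<1$, give type $i$ the key $\min\{\delta_S(i)/\theta,\ \delta_T(i)/(1-\theta)\}$. At most $2\lfloor\theta x\rfloor+2\lfloor(1-\theta)x\rfloor\le2\lfloor x\rfloor$ types have key at most $x$. Loading by increasing key therefore puts every type at a distance no greater than its key. Hence $f(S\cup T)\le f(S)/\theta+f(T)/(1-\theta)$. Minimize over $\theta$. ■

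Now define the monotone, subadditive function
$$g(S)=\sum_i\sqrt{r_i(S)}.$$
The next statement is Arikan's inequality in our notation.[4]

**Proposition 2.** $f(S)\le g(S)^2\le2(1+\ln N)f(S)$.

*Proof.* Since $j\sqrt{r_{(j)}}\le g$, we have $f\le\sum_j j\,r_{(j)}\le g^2$. By Cauchy–Schwarz, $g^2\le(\sum_j1/j)(\sum_j j\,r_{(j)})\le2(1+\ln N)f$. ■

## 3. Computational Complexity of Approximating ICMS

### 3.1 Arbitrary Sleeve Distances

Some assumption on the feederbank is necessary.

**Proposition 3.** If the $d_j$ are part of the input, written in binary, then for every $\varepsilon>0$ it is NP-hard to approximate ICMS within $K^{1-\varepsilon}$.

*Proof.* Take a graph with $K$ vertices, edges numbered $1,\dots,E$, and chromatic number $\chi$. The jobs are the vertices. There is a type $(e,v)$ for each edge $e$ and each endpoint $v$ of $e$. Put $\sigma=2EK$, $B=K\sigma$ and $d_j=B^j$. Job $k$ requires $B^{1-2e}$ of type $(e,v)$ if $v=k$, and $B^{-2e}$ otherwise. Scaling $\sigma$ and the requirements by $B^{2E}$ makes the data integral.

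For an independent set, load the two types of edge $e$ in sleeves $2e-1$ and $2e$, giving the nearer sleeve to an endpoint in the set if there is one. Each job then takes time at most $2E$, so $\mathrm{OPT}\le(\chi+1)\sigma$.

A cluster containing both endpoints of $e$ requires at least $B^{1-2e}$ of each of the $2e$ types of edges $1,\dots,e$. Its processing time is therefore at least $B\ge\chi\sigma$. A partition with no such cluster is a proper coloring. Thus $\mathrm{OPT}\ge\chi\sigma$. Zuckerman proved that approximating $\chi$ within $K^{1-\varepsilon}$ is NP-hard for every $\varepsilon>0$, and the result follows.[9] ■

### 3.2 Evenly Spaced Sleeves

Fix $0<\varepsilon<1/7$ and $c=\lceil7/\varepsilon\rceil$. Consider $c$-uniform hypergraphs on $N=n^2$ vertices. Let $G_0$ contain each $c$-set independently with probability $n^{6-2c}$.

A *patch* $H$ is drawn in two steps. A set $A$ includes each vertex independently with probability $1/n$. Each $c$-subset of $A$ then becomes an edge independently with probability $(1-o(1))n^{3-\varepsilon-c}$, chosen so that $G_0\cup H$ has edge probability exactly $n^{3-\varepsilon-c}$ inside $A$.

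**Planted Conjecture.** For every such $\varepsilon$, no randomized polynomial algorithm distinguishes $G_0$ from $G_0\cup H$ with error probability $o(1)$.

This is a version of the conjecture in [8] in which the dense part is random. Dhawan, Mao and Wein proved that polynomial tests of degree $N^{o(1)}$ fail to separate these two distributions.[10]

**Proposition 4.** Assume the Planted Conjecture and fix $0<\varepsilon<1/7$. Even with evenly spaced sleeves, 0–1 requirements and $N\le K$, no randomized polynomial algorithm can

(a) approximate ICMS within $K^{1/7-\varepsilon}$, or

(b) find a cluster whose time per job, $(\sigma+f(S))/|S|$, is at most $K^{1/6-\varepsilon}$ times the least time per job among clusters of at most $\sqrt K$ jobs.

*Proof.* Regard vertices as component types, and an edge as a job requiring one unit of each of its vertices. Put $\sigma=\lceil n^{4-\varepsilon}\rceil$ and $t=\lceil n^{2-2\varepsilon}\rceil$. The *front* of a cluster is the set of $t$ types nearest home in its setup. A job not contained in the front of its cluster takes time at least $t/2$. By repetition, we may assume that the algorithm succeeds with probability $1-o(1)$.

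A set of at most $t$ vertices spans an expected $O(n^{6-2c\varepsilon})=O(n^{-8})$ edges of $G_0$. Since $\sum_{z\ge1}N^z\,O(n^{-8})^z=o(1)$, with probability $1-o(1)$,
$$\text{no set of } z\le t \text{ vertices spans more than } z \text{ edges of } G_0. \tag{1}$$

For (b), take the edges of the given hypergraph $G$ as the jobs, so that $K=\Theta(n^6)$. A patch is a cluster of $\Theta(n^{3-\varepsilon})\le\sqrt K$ jobs with time $O(n)$ per job. If $G=G_0$, then by (1) every cluster either has at most $2t$ jobs or has at least half its jobs outside its front. Its time per job is then $\Omega(n^{2-2\varepsilon})$. The gap exceeds $K^{1/6-\varepsilon}$.

For (a), draw independent patches $H_2,\dots,H_L$, where $L=\lceil n^{4+\varepsilon}\rceil$. Run the algorithm on the edges of $G\cup H_2\cup\dots\cup H_L$, listed lexicographically. Answer "planted" if some front contains a vertex set that spans more edges of $G$ than it has vertices. By Hall's theorem, this test is a bipartite matching computation. By (1), it errs with probability $o(1)$ when $G=G_0$.

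Now let $G=G_0\cup H_1$, and let $A_l$ be the vertex set of $H_l$. By Chernoff bounds, with probability $1-o(1)$ we have $|G_0|=\Theta(n^6)$, and $|A_l|=\Theta(n)$ and $|H_l|=\Theta(n^{3-\varepsilon})$ for all $l$. Two of these hypergraphs share an edge with probability $O(n^{14-2c})$. Thus we may assume that they are edge-disjoint and that $K=\Theta(n^7)$.

Let $e_l(T)$ count the edges of $H_l$ inside $T$. We claim that, with probability $1-o(1)$, every $t$-set $T$ satisfies
$$\sum_l\min\{e_l(T),|A_l\cap T|\}\le2t\ln N. \tag{2}$$
Fix $T$ and $l$. Put $X=|A_l\cap T|$ and $z_0=n^{1-\varepsilon}$. Then
$$\mathbb E[e^X;X>z_0]\le e^{-z_0}\,\mathbb E e^{2X}\le e^{-z_0+7t/n}=O(1/L).$$
Given any $A_l$ with $X\le z_0$, the variable $e_l(T)$ is binomial with mean at most $z_0^c\,n^{3-\varepsilon-c}=O(1/L)$. Each summand $Z_l$ in (2) therefore has $\mathbb E e^{Z_l}\le1+O(1/L)$. By independence, $\mathbb E e^{\sum Z_l}=O(1)$. Markov's inequality and a union bound over at most $N^t$ sets prove the claim.

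Using $G_0,H_1,\dots,H_L$ as clusters shows that $\mathrm{OPT}=O(n^8)$. The algorithm's partition thus costs $O(n^{9-3\varepsilon})$. It has $O(n^{5-2\varepsilon})$ clusters, and only $O(n^{7-\varepsilon})$ jobs lie outside their fronts.

Call $H_l$ *exposed* if $e_l(T)>|A_l\cap T|$ for some front $T$. By (2), unexposed patches have $O(n^{5-2\varepsilon}t\ln N)$ edges inside fronts, and hence $O(n^{7-\varepsilon})$ edges in all. So only $o(L)$ patches are unexposed. The input is symmetric in the patches. Therefore $H_1$ is exposed with probability $1-o(1)$, and the test then answers "planted". ■

## 4. The Worst Case of the Multi-Exchange Heuristic

The heuristic of [2] starts with singleton clusters. Call a join *profitable* if $\Delta<\sigma$. The construction phase repeatedly performs one of the two cheapest profitable joins, chosen uniformly at random, or the only one if just one exists. Ties are broken arbitrarily. No stopping rule is spelled out in [2]; we stop when no join is profitable.

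The search phase then applies cyclic and path exchanges that do not increase the cost. In such an exchange, each cluster gives up at most one job and receives at most one, and a new cluster may be opened.

### 4.1 An Upper Bound

**Proposition 5.** Every run of the heuristic returns a partition of cost at most $(2+(6K)^{1/3})\,\mathrm{OPT}$.

*Proof.* Let an optimal partition have $L^*$ clusters and processing time $P^*$. Let the construction end with $L$ clusters and processing time $P$.

By Proposition 1, at most one final cluster has $f<\sigma/2$, so $\sigma L\le\sigma+2P$. Superadditivity, Proposition 1 and Cauchy–Schwarz give $P\le f(\mathbf K)\le L^*P^*$. The cost is therefore at most $3L^*\,\mathrm{OPT}$.

For a second bound, put $\Lambda=\sum_k\sqrt{f(\{k\})}\le\sqrt{KP^*}$. The sum of $\sqrt f$ over the current clusters never exceeds $\Lambda$. When $n\ge3$ clusters remain, three of them have $\sqrt f\le\Lambda/(n-2)$. The chosen join thus costs at most
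$$u_n=\min\{\sigma,\ 2\Lambda^2/(n-2)^2\}.$$
Since no join is profitable at the end, $u_n=\sigma$ for $3\le n\le L$. Bounding the sum by an integral gives
$$\sigma L+P\le P^*+2\sigma+\sum_{n\ge3}u_n\le P^*+2\sigma+2\Lambda\sqrt{2\sigma}\le\bigl(2+\sqrt{2K/L^*}\bigr)\mathrm{OPT},$$
where the last step uses $2\sqrt{\sigma L^*P^*}\le\mathrm{OPT}$. Finally, $\min\{3L^*,\sqrt{2K/L^*}\}\le(6K)^{1/3}$. ■

### 4.2 A Nearly Matching Lower Bound

**Proposition 6.** Let $h\ge10$ and $n=2^h$. There is an instance with $K=n^3+2hn$ jobs and 0–1 requirements on which, with probability at least $1-h2^{-n}$, the heuristic returns a partition of cost $\Omega(K^{1/3}/\log K)\,\mathrm{OPT}$.

In particular, polynomially many restarts do not help.

*Proof.* *Ordinary jobs.* Put $a=100h^2$, $a_j=2h-j$ and $A_j=a_1+\dots+a_j$, so that $0.01a\le A_h\le0.02a$. Give each vertex $v$ of the cube $\{0,1\}^h$ a set of $a$ *ports*. For each direction $j$, exactly $a_j$ of them are shared with the neighbor in that direction and with no other vertex. The remaining ports are private.

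Put $q=400h$ and $\ell=12qh$. Choose $n^2$ words in $\{1,\dots,q\}^\ell$, any two of which agree in at most a fraction $\eta=1/(200h)$ of their positions. Such words exist because a random pair fails with probability at most $e^{-4h}<n^{-4}$.

For each vertex $v$ and word $y$, job $(v,y)$ requires one unit of each of the types $(p,x,y_x,+)$ and $(p,x,y_x,-)$, for every port $p$ of $v$ and every position $x$.

Count types in units of $2\ell$ and time in units of $\ell^2$. Let $\nu_c(S)$ be the number of types with $r_i(S)\ge c$. Then
$$f(S)=Q(S)+\frac1\ell\sum_{c\ge1}\nu_c(S),\qquad Q(S)=\sum_{c\ge1}\nu_c(S)^2 .$$
The second term of $f$ is at most $Q$. It is additive over jobs, so it does not affect the heuristic. Set $\sigma=a^2n^2$.

*Join costs.* A *level $j$ cluster* consists of the $b=2^j$ jobs with a given word and given last $h-j$ coordinates. It has $\nu_2=bA_j/2\le0.01ab$, $\nu_1=ab-\nu_2$ and $\nu_3=0$. Two level $j$ clusters are *siblings* if their union is a level $j+1$ cluster.

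Take two disjoint clusters of this kind, with $b\le b'$ jobs and $\omega$ types in common. If their words differ, then $\omega\le\eta ab=hb/2$. If their words agree, then $\omega\le2hb$, since a vertex outside a subcube has at most one neighbor in it. For $c=1,2$, the value of $\nu_c$ on the union is at least $\nu_c+\nu_c'-\omega$. Hence
$$\Delta\ge2(\nu_1\nu_1'+\nu_2\nu_2')-2\omega a(b+b')\ge1.9a^2bb'. \tag{3}$$

Suppose both clusters have level $j<h$, and put $D=2(\nu_1^2+\nu_2^2)\le2a^2b^2$. If their words agree, then
$$\Delta=D-4\omega(\nu_1-\nu_2)+2\omega^2,$$
which has slope at most $-3ab$ for $0\le\omega\le2hb$. Siblings have $\omega=ba_{j+1}\ge bh$, so their join cost $\Delta_j$ is at most $D-3hab^2$. Other pairs with the same word have $\omega\le b(a_{j+1}-1)$. Pairs with different words have $\Delta\ge D-2hab^2$ by (3). Thus every nonsibling pair of level $j$ has join cost at least
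$$\Delta_j^+=\Delta_j+3ab^2,\qquad\text{where}\quad 1.9a^2b^2\le\Delta_j<\Delta_j^+\le2a^2b^2<\sigma .$$

*Twin jobs.* These extra jobs supply harmless second choices. For each $0\le j<h$, add $n$ pairs of *twins of index $j$*, each pair on its own new types. A twin requires one unit of each of $2an$ types and shares all but $z_j$ of them with its partner. Joining the partners costs $2z_j^2$.

Let $z_j$ be the least positive multiple of $1/\ell$ with $2z_j^2>\Delta_j$. Then $z_j\le ab$ and $2z_j^2\le\Delta_j+4ab/\ell<\Delta_j^+$. Joining a twin or a twin pair to a level cluster of $b'$ jobs costs at least $3a^2nb'$. Joining it to an unrelated twin or pair costs at least $3\sigma$.

*The construction phase.* In stage $j$, all ordinary clusters have level $j$ or $j+1$, some have level $j$, and twins have been joined only to their partners. By the estimates above, the joins cheaper than $\Delta_j^+$ are the level $j$ sibling joins and the twin joins of index at most $j$.

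While an index $j$ pair remains unjoined, at least two such joins exist, so the heuristic chooses one of them. It can choose an index $j$ pair only when the sole cheaper join is the last sibling join. It then chooses the sibling join with probability $1/2$. Each stage therefore finishes before its $n$ pairs are used up, except with probability $2^{-n}$.

After the last stage, only the remaining twin joins are profitable. The construction ends with one cluster for each word and one for each twin pair.

*The search phase.* Carry out an exchange by first removing all moving jobs and then inserting them. No cluster is emptied. We show that each job costs more to insert than it saved on removal.

A word cluster has $\nu_1=\nu$ for some $\nu\in[0.99an,an]$, and $\nu_2\le\nu/2$. Removing one of its jobs saves at most
$$2\nu(a-A_h)+\nu A_h\le1.99\nu a.$$
Inserting that job in another existing cluster costs at least $2(\nu-a)(1-\eta)a>1.99\nu a$. Opening a new cluster costs $\sigma>1.99\nu a$.

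Removing a twin saves $(2an)^2+2z_j^2<(2an)^2+\sigma$. Inserting it anywhere else costs at least $(2an)^2+\sigma$. So every exchange strictly increases the cost.

*The ratio.* The heuristic pays at least $n^2\sigma$. Alternatively, group the ordinary jobs by cube vertex. Each of these $n$ clusters has $\nu_1\le qa$ and $\sum_c\nu_c=an^2$, so $Q\le q\sigma$. Each twin, left alone, has $Q=4\sigma$. Hence $\mathrm{OPT}=O(hn\sigma)$, and the ratio is $\Omega(n/h)$. ■

## 5. An Approximation Algorithm for ICMS

We build the partition one cluster at a time. Among the set $U$ of unassigned jobs, we seek a cluster with a small value of
$$\rho(S)=\frac{\sigma+g(S)^2}{|S|}.$$

Fix $0<\varepsilon<1$. Constants hidden by $O$ and $\Omega$ depend only on $\varepsilon$. We assume that $K$ is large in terms of $\varepsilon$, since otherwise all partitions can be enumerated. We use real arithmetic. Working on a grid of mesh $\lambda/(100N)$, with $\lambda$ defined below, changes only constants.

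### 5.1 Good Jobs and Light Sets

For the analysis, fix a comparison cluster $S^*\subseteq U$. Let $\gamma=1/6$ if $|S^*|\le\sqrt K$, and $\gamma=3-2\sqrt2$ otherwise. Put
$$\alpha=K^{\gamma+\varepsilon},\qquad\rho^*=\rho(S^*),\qquad s=\sigma/\rho^*\le|S^*|,\qquad x_i=\sqrt{r_i(S^*)}\,/\,g(S^*).$$
The $x_i$ sum to 1. Call $k\in S^*$ *good* if
$$\sum_i r_i^k/x_i\le2\rho^*,$$
where terms with $r_i^k=0$ are omitted. Over all of $S^*$, these sums total $g(S^*)^2\le\rho^*|S^*|$. Hence at least $s/2$ jobs are good.

By Cauchy–Schwarz, a good job has $g(\{k\})^2\le2\rho^*$. If $s<\alpha$, it follows that $\rho(\{k\})\le3\alpha\rho^*$, which suffices. Assume now that $s\ge\alpha$, and put
$$M=\lfloor s/\alpha\rfloor,\qquad\lambda=\sqrt\sigma/M,\qquad m=176M/\alpha .$$

Call a nonempty set $B$ of jobs *light* if $|B|\le M$ and $g(B)\le\lambda|B|$. We shall assemble a cluster from light sets. The procedures that find them need $M$, but no other information about $S^*$.

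### 5.2 Labeling

The following procedure either finds a light set or concentrates the good jobs in few classes. Its use of shared random points is a form of correlated sampling, as in Kleinberg and Tardos.[11]

**Proposition 7.** Given disjoint *blocks* of at most $M$ jobs each, a randomized polynomial procedure returns either a light set or a family of disjoint *classes*, each containing at most one job from each block. Which outcome occurs depends only on the blocks.

In the second case, let $G$ be any fixed nonempty set of good jobs in the blocks. With probability at least $1/22$, some $m$ or fewer classes together contain at least $|G|/12$ jobs of $G$.

*Proof.* Let $B$ be a block, and return it if it is light. The inequality $\sqrt r-\sqrt{r-r'}\ge r'/(2\sqrt r)$ gives
$$\sum_{k\in B}\bigl(g(B)-g(B\setminus\{k\})\bigr)\ge g(B)/2 .$$
So if $B$ is not light, some job $k$ has $g(B)-g(B\setminus\{k\})>\lambda/2$. This difference is the total length of
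$$\Bigl\{(i,z):\ \sqrt{r_i(B\setminus\{k\})}<z\le\sqrt{r_i(B)}\Bigr\},$$
a union of intervals on $N$ half-lines. Trim this set to a *region* $R_k$ of length exactly $\lambda/2$. Remove $k$ from $B$ and repeat, including the test for lightness. Treat every block in this way. If no light set appears, every job has a region, and regions from the same block are disjoint.

Draw a Poisson process of intensity $2/\lambda$ on the union of the regions. It has at most $K$ points in expectation. The class of a point consists of the jobs whose regions contain that point and no other. The classes are disjoint, and each meets each block at most once.

Put $\tau=4\rho^*/\lambda$ and $Z=\{(i,z):0\le z\le\tau x_i\}$, a set of length $\tau$. The integral of $2z$ over the untrimmed interval of job $k$ on half-line $i$ equals $r_i^k$. For a good job, the length of $R_k\setminus Z$ is therefore at most
$$\sum_i\frac{r_i^k}{2\tau x_i}\le\frac{\rho^*}{\tau}=\frac\lambda4 .$$
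Thus a good job belongs to the class of a point in $Z$ with probability at least $1/(2e)>1/6$. The fraction of $G$ for which this happens has mean at least $1/6$. It is therefore at least $1/12$ with probability at least $1/11$.

The expected number of points in $Z$ is at most $2\tau/\lambda=8M^2/s\le m/22$. That number exceeds $m$ with probability at most $1/22$. The result follows. ■

If $m<1$, the second outcome is impossible whenever the blocks contain a good job. A single labeling of $U$ then finds a light set. We may therefore assume $m\ge1$, which gives $M\ge K^{1/6}\ge2$. Define $y\in[1,6]$ by $K=M^y$.

To *label a list* $Y$ that is divided into parts, write it out part by part, cut it into consecutive blocks of $M$ jobs, and apply Proposition 7. The last block may be shorter. Each class has at most $|Y|/M+1$ jobs, of which at most $p/M+2$ come from a part of size $p$.

To *thin* the list, label it and keep one nonempty class chosen uniformly at random. Unless a light set is found, thinning has two properties:

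1. After $t$ thinnings, the list has at most $|Y|/M^t+2$ jobs, and a part of initial size $p$ has at most $p/M^t+4$.
2. With probability at least $1/(22K)$, one thinning keeps at least a fraction $1/(12m)$ of any specified nonempty set of good jobs in the list.

### 5.3 A Walk in the Label Graph

Put $J=\max\{12,\lceil1/\varepsilon\rceil\}$ and $w_0=1$. For $j=1,\dots,J$, define
$$t_j=\max\{1,\lfloor w_{j-1}+y-1\rfloor\},\qquad w_j=w_{j-1}+y-1-t_j .$$
Then $w_j\le1$ and $t_j\le6$. If $y\ge2$, every $w_j$ is nonnegative. If $y<2$, every $t_j$ equals 1.

A *trial* consists of the following steps. It succeeds as soon as any labeling returns a light set. It fails if a list becomes empty or the steps run out.

**Step 1.** Label $U$, and call the classes *left vertices*.

**Step 2.** Label the jobs that received a class, using the left vertices as parts. Call the new classes *right vertices*. Each job with two classes is an edge between them. This bipartite multigraph has degrees at most $2M^{y-1}$ and edge multiplicities at most $2M^{y-2}+2$.

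**Step 3.** Let $W_0$ be the set of left vertices. For $j=1,\dots,J$, list the edges that meet $W_{j-1}$, divided into parts according to their other endpoints. Thin the list $t_j$ times. Let $W_j$ be the set of other endpoints of the surviving edges.

**Proposition 8.** If $U$ contains at least $\alpha M/4$ good jobs, a trial succeeds with probability at least $(22K)^{-(6J+2)}$.

*Proof.* For each labeling we specify a set $G$ of good jobs, determined by the earlier outcomes. Call the labeling *lucky* if it returns a light set or if the event in Proposition 7 holds for $G$. For a thinning, use the event in property 2 instead. All labelings performed are lucky with at least the stated probability. Suppose that all are lucky and none returns a light set. We derive a contradiction.

In Step 1, let $G$ be the good jobs in $U$. In Step 2, let $G$ be the good jobs in the $m$ or fewer left vertices supplied by Proposition 7. Then at most $2m$ vertices span at least $\alpha M/576$ good edges.

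From this graph of good edges, repeatedly delete vertices of degree below $\alpha M/(2304m)$. At most half the edges are lost. What remains is a *core* with $\Omega(\alpha^2m)$ edges and minimum degree $\Omega(\alpha^2)$. Let $A$ be its vertex set. In each thinning, let $G$ be the core edges in the current list.

With $T_j=t_1+\dots+t_j$, we claim that for $1\le j\le J$,
$$|W_j|=O(1+M^{w_j}),\qquad|W_j\cap A|=\Omega\bigl(\alpha^{2j}m^{1-T_j}\bigr). \tag{4}$$

Before thinning, the $j$th list has $O(M^{y-1}(1+M^{w_{j-1}}))$ edges, of which $\Omega(\alpha^{2j}m^{1-T_{j-1}})$ are core edges. For $j=1$, this holds because the list consists of all edges. For $j>1$, it follows by induction from the degree bounds.

Each part of this list has size $O(M^{t_j})$. If $y<2$ or $j=1$, this follows from the degree bound. Otherwise, the multiplicity bound gives size $O(M^{w_{j-1}+y-2})$, and $w_{j-1}+y-2\le t_j$.

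By property 1, thinning leaves $O(1+M^{y-1-t_j}+M^{w_j})=O(1+M^{w_j})$ edges, with $O(1)$ in each part. By luck, $\Omega(\alpha^{2j}m^{1-T_j})$ core edges survive. Their endpoints lie in $A$, and each vertex of $W_j$ meets $O(1)$ of them. This proves (4).

*Case $y\ge2$.* Here $T_J-1=J(y-1)-w_J\le J(y-1)$. Since $m\ge1$, (4) gives
$$|W_J\cap A|=\Omega\Bigl(\bigl(\alpha^2/m^{y-1}\bigr)^J\Bigr)=\Omega\Bigl(\bigl(\alpha^{y+1}/K^{(y-1)/y}\bigr)^J\Bigr).$$
With $u=y-1$,
$$\frac{y-1}{y(y+1)}=\frac1{3+u+2/u}\le\frac1{3+2\sqrt2}=3-2\sqrt2 .$$
If $|S^*|\le\sqrt K$, then $M\le K^{1/3}$, so $u\ge2$ and the same expression is at most $1/6$. It is thus at most $\gamma$ in either event. Consequently $|W_J\cap A|=\Omega(K^{3\varepsilon J})=\Omega(K^3)$, although $|W_J|\le K$.

*Case $y<2$.* Here $M>\sqrt K$, so $\gamma=3-2\sqrt2$. Also $T_j=j$ and $M^{w_j}=K^j/M^{2j-1}$. Since $W_j\cap A\subseteq W_j$, (4) implies
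$$\alpha^{3j-1}=O\bigl(M^{j-1}+(K/M)^j\bigr)\qquad(1\le j\le12).$$
Write $M=K^\delta$ and choose $j$ as follows.

| Range of $\delta$ | $j$ | Resulting bound on $\alpha$ |
|---|---|---|
| $(1/2,\ 6/11]$ | 12 | $O(K^{6/35})$ |
| $[6/11,\ 2/3]$ | 3 | $O(K^{15/88})$ |
| $[2/3,\ 1]$ | 1 | $O(K^{1/6})$ |

All three exponents are less than $3-2\sqrt2$, which contradicts the definition of $\alpha$. ■

### 5.4 Creating the Partition

**Proposition 9.** A randomized algorithm, running in time $K^{O(1/\varepsilon)}$ times a polynomial in the input length, returns a cluster $S\subseteq U$ with the following property. For any fixed comparison cluster $S^*\subseteq U$, with probability at least $1-K^{-2}$,
$$\rho(S)\le10\alpha\,\rho(S^*).$$

*Proof.* For each $M=1,\dots,K$, start with a fresh copy of $U$. Repeatedly search for a light set and remove it, until at least $M$ jobs have been collected. If $M<K^{1/6}$, a search consists of one labeling. Otherwise it consists of up to $K(22K)^{6J+2}$ trials. Abandon this value of $M$ if a search fails. Return the best of the completed collections and all singletons.

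If $s<\alpha$, a singleton suffices. Otherwise consider $M=\lfloor s/\alpha\rfloor\ge s/(2\alpha)$. Before each search, at least $\alpha M/2-M\ge\alpha M/4$ good jobs remain. By Propositions 7 and 8, all searches succeed with probability at least $1-Ke^{-K}$.

The collection $S$ then has $M\le|S|<2M$. Subadditivity gives $g(S)\le\lambda|S|<2\sqrt\sigma$. Hence $\rho(S)\le5\sigma/M\le10\alpha\rho^*$. ■

The main result now follows by the greedy covering argument of Chvátal.[12]

**Theorem.** For every fixed $\varepsilon>0$, there is a randomized polynomial algorithm for ICMS with evenly spaced sleeves that, with probability at least $1-1/K$, returns a partition of cost
$$O\bigl(K^{3-2\sqrt2+\varepsilon}\log N\bigr)\,\mathrm{OPT}.$$
On instances with $\mathrm{OPT}\ge\sigma\sqrt K$, the guarantee improves to $O(K^{1/6+\varepsilon}\log N)\,\mathrm{OPT}$.

*Proof.* Start with $U=\mathbf K$. Repeatedly apply Proposition 9 and remove the cluster found.

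Let $\{S_l\}$ be an optimal partition and put $C=\sum_l(\sigma+g(S_l)^2)$. By Proposition 2, $C\le2(1+\ln N)\,\mathrm{OPT}$. Since $g$ is monotone, at each iteration some nonempty $S_l\cap U$ has $\rho\le C/|U|$. Since $f\le g^2$, the chosen cluster costs at most $10K^{3-2\sqrt2+\varepsilon}C/|U|$ per job. Summing over jobs bounds the total by $10K^{3-2\sqrt2+\varepsilon}C(1+\ln K)$. Running the algorithm with $\varepsilon/2$ absorbs the factor $1+\ln K$.

If $\mathrm{OPT}\ge\sigma\sqrt K$, split the optimal clusters into pieces of at most $\lfloor\sqrt K\rfloor$ jobs. This adds at most $2\sqrt K$ setups and does not increase processing time. The resulting partition costs at most $3\,\mathrm{OPT}$. Using it for comparison gives $\gamma=1/6$ at every iteration. ■

## 6. Future Directions and Conclusions

The geometry of the feederbank has a strong effect on how well ICMS can be approximated. With arbitrary distances, the problem is as hard to approximate as graph coloring. With even spacing, the maximum savings construction already guarantees a ratio of $O(K^{1/3})$, and multi-exchange search improves this worst case by at most a logarithmic factor. The labeling algorithm lowers the exponent below $0.1716$, at the price of a factor $\log N$. Its running time is a polynomial of high degree, and we make no claim about its practical performance.

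For $N$ polynomial in $K$, and assuming the Planted Conjecture, the best exponent lies between $1/7$ and $3-2\sqrt2$. Closing this gap remains open. Under the same assumptions, Propositions 2, 4(b) and 9 show that $1/6$ is the exact exponent for finding one cluster that competes with all clusters of at most $\sqrt K$ jobs. It would also be useful to remove the factor $\log N$, and to find a practical neighborhood whose local optima beat the cube root bound.

## References

1. Cohn, A.M., M.J. Magazine and G.G. Polak, "An Optimal Algorithm for Integrating Printed Circuit Board Manufacturing Problems", MIT Operations Research Center Working Paper OR 349-00, 2000.

2. Magazine, M.J., G.G. Polak and D. Sharma, "A Multi-Exchange Neighborhood Search Heuristic for an Integrated Clustering and Machine Setup Model for PCB Manufacturing", MIT Operations Research Center Working Paper OR 352-01, 2001.

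3. Crama, Y. and J. van de Klundert, "Worst-Case Performance of Approximation Algorithms for Tool Management Problems", *Naval Research Logistics* **46** (1999), 445–462.

4. Arikan, E., "An Inequality on Guessing and Its Application to Sequential Decoding", *IEEE Transactions on Information Theory* **42**(1) (1996), 99–105.

5. Kartowsky, A. and I. Tal, "Greedy-Merge Degrading has Optimal Power-Law", arXiv:1701.02119, 2017.

6. Bhaskara, A., M. Charikar, E. Chlamtáč, U. Feige and A. Vijayaraghavan, "Detecting High Log-Densities: An $O(n^{1/4})$ Approximation for Densest $k$-Subgraph", *Proceedings of STOC*, 2010.

7. Chlamtáč, E., M. Dinitz and R. Krauthgamer, "Everywhere-Sparse Spanners via Dense Subgraphs", *Proceedings of FOCS*, 2012.

8. Chlamtáč, E., M. Dinitz and Y. Makarychev, "Minimizing the Union: Tight Approximations for Small Set Bipartite Vertex Expansion", *Proceedings of SODA*, 2017; arXiv:1611.07866.

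9. Zuckerman, D., "Linear Degree Extractors and the Inapproximability of Max Clique and Chromatic Number", *Theory of Computing* **3** (2007), 103–128.

10. Dhawan, A., C. Mao and A.S. Wein, "Detection of Dense Subhypergraphs by Low-Degree Polynomials", arXiv:2304.08135, 2023.

11. Kleinberg, J. and É. Tardos, "Approximation Algorithms for Classification Problems with Pairwise Relationships: Metric Labeling and Markov Random Fields", *Journal of the ACM* **49**(5) (2002), 616–639.

12. Chvátal, V., "A Greedy Heuristic for the Set-Covering Problem", *Mathematics of Operations Research* **4**(3) (1979), 233–235.
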